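# Strategically Knowing How without Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fervari, Herzig, Li and Wang axiomatized a single-agent logic of knowing how based on uniform strategies, and asked whether perfect recall or no learning would change it. We settle this question for any finite number of agents, with each property imposed on all agents and all actions, and we also treat determinism of actions. For each of the eight resulting classes of models, we give a sound and strongly complete proof system and prove decidability. The eight classes yield two logics for one agent and four logics for two or more agents. Under no learning, with or without perfect recall and with nondeterministic actions allowed, satisfiability is NP-complete for one agent, PSPACE-complete for two, and NEXPTIME-complete for three or more. Under all three properties, it is nonelementary for two or more agents.

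## 1 Introduction

Logics of knowing how extend epistemic logic with a modality for the goals that an agent can knowingly bring about. In the logic of [Fervari et al., 2017], the formula $Kh\,\varphi$ says that the agent has a uniform strategy which always terminates and leaves her knowing $\varphi$. The main theorem of that paper states that a system $\mathbb{SKH}$ is sound, strongly complete and decidable over models in which knowledge and action are unrelated.

In most applications the two are related. Under *perfect recall*, actions do not destroy information, and under *no learning*, they do not provide any [Fagin et al., 1995]. The second assumption is typical of planning without sensors. With several agents, it supports inferences that are otherwise invalid.

**Example 1.1.** A doctor (agent 1) and a nurse (agent 2) attend to a patient. Both see which treatments are given, but neither can observe their effects. Suppose the doctor knows how to reach a situation where the nurse knows that she knows how to cure the patient ($p$). The treatments reveal nothing to the nurse, so he should know this already:
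$$Kh_1K_2Kh_1p\to K_2Kh_1p .$$
This formula is valid under no learning, but not over all models.

Fervari et al. leave open whether perfect recall and no learning affect their logic, and they propose a multi-agent version as a next step. Li and Wang [2021a] compare the logics arising from different notions of plan. The closest work to ours is [Li and Wang, 2021b], which proves the multi-agent version of $\mathbb{SKH}$ complete for knowledge-based plans over finite models where each agent has perfect recall for her own actions. Li [2023] shows that satisfiability over all models is PSPACE-complete for two or more agents, and Liu and Wang [2025] axiomatize distributed knowing how. For different know-how modalities, Naumov and Tao [2018] treat perfect recall with one-step coalition strategies, and Areces et al. [2026] prove NP-completeness for linear plans. No learning is well studied in temporal epistemic logic [Halpern and Vardi, 1989; Halpern et al., 2004]. To our knowledge, no axiomatization or decision procedure was known for strategically knowing how under this assumption.

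We consider every combination of perfect recall (PR), no learning (NL) and determinism (DET). The guiding observation is that the axioms $Kh\,Kh\,\varphi\to Kh\,\varphi$ and $Kh\bot\to\bot$ of $\mathbb{SKH}$ both have the form $Kh_i\theta\to\theta$. Each class of models is captured by specifying the permitted $\theta$:

| Level | Properties assumed | $\theta$ is built from $\bot$ and formulas $Kh_i\varphi$ by |
|---|---|---|
| 0 | any subset of {PR, DET} | no operation |
| 1 | {NL} or {PR, NL} | $K_j$ |
| 2 | {NL, DET} | $K_j,\ \vee$ |
| 3 | {PR, NL, DET} | $K_j,\ \vee,\ \hat K_j,\ \wedge$ |

For each fixed number $n\ge1$ of agents, we prove the following.

- The system of each level is sound and strongly complete for every class of that level, and it is decidable (Theorems 4.5 and 4.7).
- The four logics are distinct for $n\geq2$. For $n=1$, levels 0 and 1 coincide, and so do levels 2 and 3 (Proposition 3.3).
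- Level 1 is obtained from level 0 by adding finitely many schemata iff $n\le2$ (Proposition 4.8).
- Satisfiability at level 1 is NP-complete for $n=1$, PSPACE-complete for $n=2$, and NEXPTIME-complete for $n\ge3$ (Theorem 5.3). In particular, satisfiability in the original single-agent logic is NP-complete.
- Satisfiability at level 3 is nonelementary for $n\ge2$ (Theorem 5.4).

Section 2 defines the logics. Section 3 introduces the proof systems and proves soundness. Section 4 establishes completeness and decidability, and Section 5 deals with complexity. Section 6 lists some remaining questions.

## 2 Language and Semantics

Fix a countably infinite set PROP of letters and a set $I=\{1,\dots,n\}$ of agents.

**Definition 2.1 (Language).** For $p\in\mathrm{PROP}$ and $i\in I$,
$$\varphi::=\bot\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid Kh_i\varphi .$$

We write $\hat K_i$ for $\neg K_i\neg$. The *depth* $d(\varphi)$ is the nesting depth of modalities of both kinds. For a word $w=j_1\cdots j_m$ over $I$, let $K_w=K_{j_1}\cdots K_{j_m}$, and define $\hat K_w$ likewise. A *subword* of $w$ is obtained by deleting letters, not necessarily adjacent ones. A word is *reduced* if adjacent letters differ.

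**Definition 2.2 (Models).** An *epistemic frame* is a nonempty set $W$ with an equivalence relation $\sim_i$ for each $i\in I$. A *model* adds a set $A_i$ of actions for each agent, a relation $\xrightarrow{a}$ on $W$ for each action, and a valuation $V:W\to2^{\mathrm{PROP}}$.

The classes $[s]_i$ of $\sim_i$ are called *$i$-classes*. We write $s\sim_wt$ if $t$ is reached from $s$ by following the relations named in $w$ in order. By reflexivity, ${\sim_v}\subseteq{\sim_w}$ whenever $v$ is a subword of $w$. An action is *executable* on a set of states if each of those states has a successor under it. For classes $c,c'$, we write $c\xrightarrow{a}c'$ if $s\xrightarrow{a}s'$ for some $s\in c$ and $s'\in c'$.

**Definition 2.3 (Strategies and executions).** An *$i$-strategy* is a partial function $\sigma$ from $i$-classes to $A_i$ such that $\sigma(c)$ is executable on $c$. An *execution* of $\sigma$ is a finite or infinite sequence $c_0c_1\cdots$ of $i$-classes with $c_r\xrightarrow{\sigma(c_r)}c_{r+1}$ at each step. It is *complete* if it is infinite or ends outside the domain of $\sigma$.

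**Definition 2.4 (Semantics).** Letters, Boolean connectives and $K_i$ are interpreted as usual. We put $s\vDash Kh_i\varphi$ iff there is an $i$-strategy all of whose complete executions from $[s]_i$ are finite and end in a class throughout which $\varphi$ holds.

For $n=1$, this is the semantics of [Fervari et al., 2017].

**Definition 2.5 (Properties).** Each condition below is required for all agents $j$ and all actions $a$, whoever performs them.

- **PR:** if $s\xrightarrow{a}s'\sim_jt'$, then $s\sim_jt\xrightarrow{a}t'$ for some $t$.
- **NL:** if $s\sim_jt\xrightarrow{a}t'$, then $s\xrightarrow{a}s'\sim_jt'$ for some $s'$.
- **DET:** each state has at most one $a$-successor.

A *$P$-model* is a model with all the properties in the set $P$. The *level* of $P$ is given by the table in Section 1.

In a language with action modalities, PR would correspond to $K_j[a]\varphi\to[a]K_j\varphi$, and NL to its converse.

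We will use the fixed-point description of strategies familiar from strong planning [Cimatti et al., 2003]. Call a set $X$ of $i$-classes *closed* if $c\in X$ whenever some $a\in A_i$ is executable on $c$ and all $a$-successors of $c$ belong to $X$.

**Proposition 2.6.** *The $i$-classes on which $Kh_i\varphi$ holds form the least closed set containing the $i$-classes on which $K_i\varphi$ holds.*

*Proof.* Generate this least set $X$ in ordinal stages. Stage 0 consists of the classes satisfying $K_i\varphi$. A class enters at a later stage if it has an executable action whose successors all entered earlier. Choosing such an action for each of these later classes gives a strategy. Stages decrease along its executions, so every complete execution from $X$ is finite and ends at stage 0.

Conversely, let $\sigma$ be any $i$-strategy. Since $X$ is closed, each class $c\notin X$ in the domain of $\sigma$ has a $\sigma(c)$-successor outside $X$. Hence from any class outside $X$ there is a complete execution avoiding $X$. It is infinite, or it ends in a class where $K_i\varphi$ fails. ∎

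## 3 Axiomatization

### 3.1 The proof systems

Let $\Theta_i^0$ consist of $\bot$ and all formulas $Kh_i\varphi$. With $j$ ranging over all agents, let

- $\Theta_i^1$ be the closure of $\Theta_i^0$ under $K_j$;
- $\Theta_i^2$ be its closure under $K_j$ and $\vee$;
- $\Theta_i^3$ be its closure under $K_j$, $\vee$, $\hat K_j$ and $\wedge$.

The system $\mathbb{SKH}^k_n$ has all propositional tautologies, the S5 schemata for each $K_i$, and the following schemata.

| Name | Schema |
|---|---|
| AxKtoKh | $K_i\varphi\to Kh_i\varphi$ |
| AxKhtoKhK | $Kh_i\varphi\to Kh_iK_i\varphi$ |
| AxKhtoKKh | $Kh_i\varphi\to K_iKh_i\varphi$ |
| AxStab | $Kh_i\theta\to\theta$, for $\theta\in\Theta_i^k$ |

Its rules are modus ponens, necessitation for $K_i$, and MONOKh: from $\varphi\to\psi$ infer $Kh_i\varphi\to Kh_i\psi$. Thus $\mathbb{SKH}^0_1$ is $\mathbb{SKH}$, presented with schemata. The stability axiom AxStab says that agent $i$ cannot knowingly bring about $\theta$ unless it is true already.

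### 3.2 Validity of AxStab

Call $\theta$ *$i$-inductive* in a model if the following holds for all $a\in A_i$ and all states $s$: if $s$ has an $a$-successor and all its $a$-successors satisfy $\theta$, then $s\vDash\theta$.

**Proposition 3.1.** *If $P$ has level $k\ge1$, then every $\theta\in\Theta^k_i$ is $i$-inductive in every $P$-model.*

*Proof.* By NL and the symmetry of $\sim_j$, we have:

(†) If $s$ has an $a$-successor and $s\sim_jt$, then $t$ has an $a$-successor, and every $a$-successor of $t$ is $\sim_j$-related to an $a$-successor of $s$.

We use induction on the construction of $\theta$. Assume that $s$ has $a$-successors and that they all satisfy $\theta$. The cases of $\bot$ and $\wedge$ are immediate.

- Let $\theta=Kh_i\varphi$. By (†), $a$ is executable on $[s]_i$, and $Kh_i\varphi$ holds on every $a$-successor of this class. Proposition 2.6 gives $s\vDash\theta$.
- Let $\theta=K_j\theta'$. By (†), each $t\sim_js$ has $a$-successors, all of which satisfy $\theta'$. So $t\vDash\theta'$ by the induction hypothesis.
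- Let $\theta$ be a disjunction, and assume DET. The unique successor of $s$ satisfies one disjunct, and we apply the induction hypothesis to that disjunct.
- Let $\theta=\hat K_j\theta'$, and assume PR and DET. We have $s\xrightarrow{a}s'\sim_jt'$ with $t'\vDash\theta'$. PR gives $t\sim_js$ with $t\xrightarrow{a}t'$. Since $t'$ is the only $a$-successor of $t$, we get $t\vDash\theta'$. ∎

**Theorem 3.2 (Soundness).** *If $P$ has level $k$, then $\mathbb{SKH}^k_n$ is sound over $P$-models.*

*Proof.* Only AxStab needs an argument. By Proposition 2.6, it suffices to show that the $i$-classes satisfying $K_i\theta$ form a closed set, since then $Kh_i\theta$ implies $K_i\theta$. For $\theta=\bot$, this set is empty and hence closed. For $\theta=Kh_i\varphi$, it is closed by Proposition 2.6. This covers $k=0$. For $k\ge1$, it is closed because $\theta$ is $i$-inductive. ∎

### 3.3 Comparing the systems

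Let $L^k_n$ be the set of theorems of $\mathbb{SKH}^k_n$.

**Proposition 3.3.** *For $n\ge2$, we have $L^0_n\subsetneq L^1_n\subsetneq L^2_n\subsetneq L^3_n$. For $n=1$, we have $L^0_1=L^1_1\subsetneq L^2_1=L^3_1$.*

*Proof.* In each model below, there is one action $a\in A_1$, and distinct states are related only as indicated. The formula $Kh_1\theta\to\theta$ fails at $s$.

1. Let $t\sim_2s\xrightarrow{a}u$, with $p$ true only at $u$. Take $\theta=K_2Kh_1p$.
2. Let $s\xrightarrow{a}u$ and $s\xrightarrow{a}v$, with $p$ true only at $u$ and $q$ only at $v$. Take $\theta=Kh_1p\vee Kh_1q$. This model has NL.
3. Let $s\xrightarrow{a}u\sim_2v$, with $p$ true only at $v$. Take $\theta=\hat K_2Kh_1p$. This model has NL and DET.

Soundness gives the strict inclusions. The second model needs only one agent.

Now let $n=1$. Since $Kh_1\varphi\leftrightarrow K_1Kh_1\varphi$ is provable, S5 reasoning removes all applications of $K_1$ and $\hat K_1$ from the construction of $\theta$. So each member of $\Theta_1^1$ is provably equivalent to a member of $\Theta^0_1$, and each member of $\Theta^3_1$ to a conjunction of members of $\Theta^2_1$. By MONOKh, AxStab transfers to equivalent formulas and to conjunctions. ∎

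## 4 Completeness and Decidability

We first describe the required successors without specifying any transitions. We then realize such a description on copies of a single tree, where PR, NL and DET can be controlled. The approach is adapted from the quasi-model method for product logics [Gabbay et al., 2003].

### 4.1 Quasi-models

A *labelled frame* is an epistemic frame $(U,(\approx_j)_{j\in I})$ with a set $\lambda(u)$ of formulas at each point, subject to three conditions.

- **(H1)** $\lambda(u)$ contains neither $\bot$ nor a pair $p,\neg p$. With $\neg\neg\varphi$ it contains $\varphi$. With $\varphi\wedge\psi$ it contains both conjuncts. With $\neg(\varphi\wedge\psi)$ it contains $\neg\varphi$ or $\neg\psi$.
- **(H2)** If $K_j\varphi\in\lambda(u)$, then $\varphi\in\lambda(v)$ for all $v\approx_ju$. If $\neg K_j\varphi\in\lambda(u)$, then $\neg\varphi\in\lambda(v)$ for some $v\approx_ju$.
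- **(H3)** If $\neg Kh_i\varphi\in\lambda(u)$, then $\neg K_i\varphi\in\lambda(u)$.

A relation $Z$ on $U$ is an *$i$-simulation* if, whenever $uZv$, every formula $\neg Kh_i\chi$ in $\lambda(u)$ is in $\lambda(v)$, and for all $j$:

- *(forth)* if $u\approx_ju'$, then $u'Zv'$ for some $v'\approx_jv$.

It is an *$i$-bisimulation* if, whenever $uZv$, we also have for all $j$:

- *(back)* if $v\approx_jv'$, then $u'Zv'$ for some $u'\approx_ju$.

In both cases, labels are preserved only from left to right.

**Definition 4.1 (Quasi-models).** A labelled frame is a *$k$-quasi-model* if condition (Q$k$) holds whenever $Kh_i\varphi\in\lambda(u)$.

- **(Q1)** Some label contains $K_i\varphi$. Moreover, for every word $w$, if $u\approx_wu'$ and $\neg Kh_i\chi\in\lambda(u')$, then there are $v\approx_wv'$ with $K_i\varphi\in\lambda(v)$ and $\neg Kh_i\chi\in\lambda(v')$.
- **(Q0)** As (Q1), but only for the one-letter word $w=i$.
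- **(Q2)** There are a point $v$ and an $i$-simulation $Z$ with $uZv$ and $K_i\varphi\in\lambda(v)$.
- **(Q3)** As (Q2), with an $i$-bisimulation.

Condition (Q0) is the pairing of positive and negative know-how formulas used in [Fervari et al., 2017; Li, 2023]. Condition (Q1) pairs them across arbitrary epistemic paths.

For an infinite cardinal $\kappa$, let $T$ be the free product of $n$ groups $G_1,\dots,G_n$ of size $\kappa$. Put $x\approx_jy$ iff $x^{-1}y\in G_j$. Every class of this epistemic frame has size $\kappa$. The normal form theorem for free products gives the following facts.

- Any points $x,y$ are joined by a unique *reduced path*, that is, a path in which consecutive points differ and consecutive agents differ. We denote its word by $w(x,y)$ and its length by $\mathrm{dist}(x,y)$.
- We have $x\approx_wy$ iff $w(x,y)$ is a subword of $w$.
- Fix $x$. Each class has a unique point nearest to $x$, called its *entry*. Each point other than $x$ is a non-entry point of exactly one class.

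We can therefore define maps on $T$ *outward from $x$*, one class at a time, with the value at the entry already given.

Let $U$ be a frame of size at most $\kappa$. A map $\ell:T\to U$ is *rich* if it maps each $j$-class $c$ onto a $j$-class of $U$, taking each of these values $\kappa$ times on $c$.

**Proposition 4.2.** *Let $U$ be a labelled frame of size at most $\kappa$, and let $x,y\in T$.*

1. *If $v\approx_{w(x,y)}v'$, then some rich $\ell$ has $\ell(x)=v$ and $\ell(y)=v'$.*
2. *Suppose $\ell,\ell'$ are rich, $Z$ is an $i$-simulation, and $\ell(x)Z\ell'(x)$. Then there is $h:T\to T$ preserving each $\approx_j$, such that $h(x)=x$ and $\ell(z)Z\ell'(h(z))$ for all $z$.*
3. *Suppose $\ell$ is rich, $Z$ is an $i$-bisimulation, and $\ell(x)Zv$. Then some rich $\ell'$ has $\ell'(x)=v$ and $\ell(z)Z\ell'(z)$ for all $z$.*

*Proof.* We work outward from $x$. Let $c$ be a $j$-class with entry $e$.

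(1) Prescribe the values on the reduced path from $x$ to $y$ according to a path from $v$ to $v'$ with the same word. At most one non-entry point of $c$ has a prescribed value, and that value lies in $[\ell(e)]_j$. Distribute the remaining $\kappa$ points so that each member of $[\ell(e)]_j$ is taken $\kappa$ times.

(2) For $z\in c\setminus\{e\}$, the forth condition gives $v'\approx_j\ell'(h(e))$ with $\ell(z)Zv'$. By richness, $v'=\ell'(z')$ for some $z'\approx_jh(e)$. Put $h(z)=z'$.

(3) Let $C=[\ell(e)]_j$ and $C'=[\ell'(e)]_j$. For each $u\in C$, the set $\{v'\in C':uZv'\}$ is nonempty by forth. Map the $\kappa$ points of $c\setminus\{e\}$ with $\ell$-value $u$ onto this set, taking each value $\kappa$ times. By back, these sets cover $C'$. ∎

Let $P_0=\{\mathrm{PR},\mathrm{DET}\}$, $P_1=\{\mathrm{PR},\mathrm{NL}\}$, $P_2=\{\mathrm{NL},\mathrm{DET}\}$ and $P_3=\{\mathrm{PR},\mathrm{NL},\mathrm{DET}\}$. Every set of properties of level $k$ is contained in $P_k$.

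**Lemma 4.3 (Realization).** *Every label of a $k$-quasi-model is satisfiable in a $P_k$-model.*

*Proof.* Take an infinite $\kappa\ge|U|$. The states of the model are the pairs $(x,\ell)$ with $x\in T$ and $\ell:T\to U$ rich. Put $(x,\ell)\sim_j(y,\ell')$ iff $\ell=\ell'$ and $x\approx_jy$. The *label* of $(x,\ell)$ is $\lambda(\ell(x))$, and a letter is true at a state iff it belongs to its label. By richness, these labels satisfy (H1)–(H3). By Proposition 4.2(1), every label of $U$ occurs.

Whenever $Kh_i\varphi\in\lambda(\ell(x))$, give agent $i$ a separate action $a=(x,\ell,Kh_i\varphi)$. Its transitions all start in $T\times\{\ell\}$. Write $c_a=[x]_i\times\{\ell\}$. We define the transitions so that:

- **(A)** The action $a$ is executable on $c_a$, and each $a$-successor of $c_a$ contains a state labelled $K_i\varphi$.
- **(B)** If $a$ is executable on an $i$-class $c$ containing a state labelled $\neg Kh_i\chi$, then some $a$-successor of $c$ also contains a state labelled $\neg Kh_i\chi$.

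*Case $k=1$.* Put $(y,\ell)\xrightarrow{a}(y,\ell')$ for all $y$ and all rich $\ell'$ with $K_i\varphi\in\lambda(\ell'(x))$. The choice of $\ell'$ is independent of $y$, so PR and NL hold. Some such $\ell'$ exists by (Q1), which gives (A). For (B), suppose $\neg Kh_i\chi\in\lambda(\ell(y))$. Since $\ell(x)\approx_{w(x,y)}\ell(y)$, condition (Q1) and Proposition 4.2(1) give a rich $\ell'$ with $K_i\varphi\in\lambda(\ell'(x))$ and $\neg Kh_i\chi\in\lambda(\ell'(y))$.

*Case $k=2$.* Take $v$ and $Z$ from (Q2) for $\ell(x)$, a rich $\ell'$ with $\ell'(x)=v$, and $h$ from Proposition 4.2(2). Put $(y,\ell)\xrightarrow{a}(h(y),\ell')$ for all $y$. DET is clear, and NL holds because $h$ preserves each $\approx_j$. The only successor of $c_a$ is $[x]_i\times\{\ell'\}$, which gives (A). Property (B) follows from $\ell(y)Z\ell'(h(y))$.

*Case $k=3$.* Take $v$ and $Z$ from (Q3), and one map $\ell'$ from Proposition 4.2(3). Put $(y,\ell)\xrightarrow{a}(y,\ell')$ for all $y$. Then PR, NL and DET hold, and (A) and (B) follow as in the previous case.

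*Case $k=0$.* By (Q0) and richness, there is a nonempty countable family of $i$-classes of the model with two properties. Each of them contains a state labelled $K_i\varphi$, and each formula $\neg Kh_i\chi$ labelling a state of $c_a$ also labels a state in one of them. Their union has size $\kappa$. Let $f$ map $c_a$ onto this union.

Extend $f$ outward from $x$ to a partial function on $T\times\{\ell\}$, as follows. Consider a $j$-class $c\neq c_a$ with entry $e$. If $f(e)$ is undefined, leave $f$ undefined on $c$. Otherwise, leave it undefined at one non-entry point, and map the other non-entry points onto $[f(e)]_j$.

Let $\xrightarrow{a}$ be the graph of $f$, so that DET holds. Whenever $f(s)$ is defined, the image of $[s]_j$ includes $[f(s)]_j$, so PR holds. The only $i$-class on which $a$ is executable is $c_a$. Thus (A) and (B) follow from the choice of the family.

*Truth of the labels.* We show by induction on $\varphi$ that states labelled $\varphi$ satisfy $\varphi$, and that states labelled $\neg\varphi$ falsify $\varphi$. Conditions (H1) and (H2) handle all cases except $Kh_i\psi$. In that case, the claim for $K_i\psi$ is available, since it follows from (H2) and the induction hypothesis for $\psi$.

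A state labelled $Kh_i\psi$ satisfies it by (A) and Proposition 2.6. For the negative case, let $X$ be the set of $i$-classes containing no state labelled $\neg Kh_i\psi$. By (H3), $X$ contains every class satisfying $K_i\psi$. By (B), $X$ is closed. So, by Proposition 2.6, $Kh_i\psi$ holds only on classes in $X$. ∎

### 4.2 Completeness

Let $U^k$ be the set of maximal $\mathbb{SKH}^k_n$-consistent sets. Put $\lambda(\Gamma)=\Gamma$, and let $\Gamma\approx_j\Delta$ iff $\{\psi:K_j\psi\in\Gamma\}\subseteq\Delta$. The usual S5 arguments and AxKtoKh show that this is a labelled frame.

**Lemma 4.4.** *$U^k$ is a $k$-quasi-model.*

*Proof.* Let $Kh_i\varphi\in\Gamma$, and write $\Theta$ for $\Theta^k_i$. We first show:

(∗) If $\theta\in\Theta\setminus\Gamma$, then $K_i\varphi\wedge\neg\theta$ is consistent.

Otherwise $\vdash K_i\varphi\to\theta$. Then AxKhtoKhK and MONOKh give $\vdash Kh_i\varphi\to Kh_i\theta$, and AxStab gives $\theta\in\Gamma$, a contradiction.

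Taking $\theta=\bot$ shows that some label contains $K_i\varphi$.

For $k=0$, suppose $\Gamma\approx_i\Gamma'$ and $\neg Kh_i\chi\in\Gamma'$. By AxKhtoKKh, $Kh_i\chi\notin\Gamma$. By (∗), a single label contains both $K_i\varphi$ and $\neg Kh_i\chi$.

For $k=1$, suppose $\Gamma\approx_w\Gamma'$ and $\neg Kh_i\chi\in\Gamma'$. Then $\theta=K_wKh_i\chi$ lies in $\Theta\setminus\Gamma$, so some $\Delta$ contains $K_i\varphi\wedge\neg\theta$. Repeated use of (H2) gives $\Delta\approx_w\Delta'$ with $\neg Kh_i\chi\in\Delta'$.

For $k\ge2$, we use an argument familiar from preservation theorems for negation-free modal formulas (cf. [Kurtonina and de Rijke, 1997]). Define
$$\Lambda\,Z\,\Delta\quad\text{iff}\quad\Delta\cap\Theta\subseteq\Lambda .$$
This relation preserves the formulas $\neg Kh_i\chi$ from left to right. For every maximal consistent $\Lambda$, the set $\Theta\setminus\Lambda$ contains $\bot$ and is closed under disjunction. So (∗) shows that $\{K_i\varphi\}\cup\{\neg\theta:\theta\in\Theta\setminus\Gamma\}$ is consistent. Any maximal consistent extension of this set is a $Z$-successor of $\Gamma$ containing $K_i\varphi$.

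To check forth, let $\Lambda Z\Delta$ and $\Lambda\approx_j\Lambda'$. It suffices to show that
$$\{\psi:K_j\psi\in\Delta\}\cup\{\neg\theta:\theta\in\Theta\setminus\Lambda'\}$$
is consistent. If it is not, then $K_j\theta\in\Delta$ for some $\theta\in\Theta\setminus\Lambda'$. Since $K_j\theta\in\Theta$, we get $K_j\theta\in\Lambda$ and hence $\theta\in\Lambda'$, a contradiction.

To check back when $k=3$, let $\Lambda Z\Delta$ and $\Delta\approx_j\Delta'$. It suffices to show that
$$\{\psi:K_j\psi\in\Lambda\}\cup(\Delta'\cap\Theta)$$
is consistent. The set $\Delta'\cap\Theta$ contains $Kh_i\top$ and is closed under conjunction. Inconsistency would therefore give $K_j\neg\theta\in\Lambda$ for some $\theta\in\Delta'\cap\Theta$. But $\hat K_j\theta\in\Delta\cap\Theta\subseteq\Lambda$, a contradiction. ∎

Every consistent set is contained in a label of $U^k$, and so is satisfiable in a $P_k$-model by Lemma 4.3. Together with Theorem 3.2, this proves:

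**Theorem 4.5.** *For every $n\geq1$ and every $P\subseteq\{\mathrm{PR},\mathrm{NL},\mathrm{DET}\}$ of level $k$, the system $\mathbb{SKH}^k_n$ is sound and strongly complete over $P$-models.*

We may thus speak of satisfiability *at level $k$*.

### 4.3 Decidability

Fix a formula $\varphi_0$ of depth $d$. Let $\Sigma$ consist of its subformulas, the formulas $K_i\psi$ for its subformulas $Kh_i\psi$, and the negations of all these. Let $\Sigma_m$ be the set of members of $\Sigma$ of depth at most $m$. It is empty when $m<0$.

**Lemma 4.6.** *Let $k\in\{2,3\}$. If $\varphi_0$ occurs in a label of a $k$-quasi-model, then it occurs in a label of a finite one, with labels contained in $\Sigma$ and size bounded by a computable function of $\varphi_0$.*

*Proof.* **Step I: unravelling.** Given the quasi-model $U$, let $U'$ consist of the paths $\pi=u_0j_1u_1\cdots j_mu_m$ such that $m\le d$, the word $j_1\cdots j_m$ is reduced, and $u_{r-1}\approx_{j_r}u_r$ for all $r$. Each path $\pi$ whose word does not end in $j$ is the *top* of a $j$-class, which consists of $\pi$ and its extensions $\pi ju$ in $U'$. Put
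$$\lambda'(\pi)=\lambda(u_m)\cap\Sigma_{d-m}.$$

Conditions (H1) and (H3) are inherited. Within a $j$-class, last points are $\approx_j$-related and lengths differ by at most one. This gives the first half of (H2). If $\neg K_j\psi\in\lambda'(\pi)$, then $m<d$, so we can extend the top of the $j$-class of $\pi$ by a point labelled $\neg\psi$. This gives the second half.

Suppose $Kh_i\varphi\in\lambda'(\pi)$, and take $v$ and $Z$ from (Q$k$) for $u_m$. Let $Z'$ relate two paths if they have the same word and their corresponding points are $Z$-related. Applying forth backwards along $\pi$ produces a $Z'$-successor of $\pi$ that ends in $v$. Its label contains $K_i\varphi$.

Paths related by $Z'$ have equal length, so $Z'$ preserves the formulas $\neg Kh_i\chi$. If two paths are related, then so are the tops of their $j$-classes. Extensions of these tops are matched by the forth condition for $Z$, and also by its back condition when $k=3$. Hence $U'$ is a $k$-quasi-model. The formula $\varphi_0$ labels a path of length 0.

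**Step II: taking a quotient.** By downward recursion on length, define
$$t(\pi)=\bigl(\lambda'(\pi),\ \{(j,t(\pi ju)):\pi ju\in U'\}\bigr).$$
Put $\pi\equiv\rho$ if the two paths have the same word and their prefixes of equal length, including the paths themselves, have equal $t$-values. The number of $\equiv$-classes has a computable bound.

The relation $\equiv$ preserves labels. It also satisfies forth and back, because equivalent paths have equivalent tops, whose extensions are matched by the definition of $t$.

In the quotient, relate two points by $\approx_j$ if some representatives are so related. By forth, the representative of either point may be chosen arbitrarily. It follows that the quotient relations are equivalences, that (H1)–(H3) hold, and that the image of an $i$-simulation or $i$-bisimulation is again one. So the quotient is a $k$-quasi-model. ∎

**Theorem 4.7.** *Every $\mathbb{SKH}^k_n$ is decidable.*

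*Proof.* Let $k\ge2$. By soundness and Lemmas 4.3, 4.4 and 4.6, $\varphi_0$ is satisfiable iff it occurs in a $k$-quasi-model of bounded size with labels contained in $\Sigma$. This can be checked by exhaustive search.

For $k=1$, Proposition 5.1 below gives a decision procedure. For $k=0$, the logic is that of all models, which is decidable by [Fervari et al., 2017] for $n=1$ and by [Li, 2023] for $n\ge2$. ∎

### 4.4 The number of schemata

**Proposition 4.8.** *$L^1_n$ can be axiomatized by adding finitely many schemata to $\mathbb{SKH}^0_n$ iff $n\le2$.*

*Proof.* For $n=1$, nothing needs to be added. For $n=2$, add the schemata of Example 1.1:
$$Kh_iK_jKh_i\psi\to K_jKh_i\psi\qquad(j\ne i).$$
With AxKtoKh and AxKhtoKKh, they yield $K_iK_jKh_i\psi\leftrightarrow Kh_iK_jKh_i\psi$. We also have $\bot\leftrightarrow Kh_i\bot$ and $K_iKh_i\psi\leftrightarrow Kh_i\psi$, and $K_jK_j$ reduces to $K_j$. By induction, every $\theta\in\Theta^1_i$ is provably equivalent to a formula $Kh_i\psi$ or $K_jKh_i\psi$. So AxStab follows.

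Let $n\ge3$. The derivations of finitely many theorems use AxStab only for formulas $K_w\bot$ and $K_wKh_i\varphi$ with $|w|\le m$, for some $m\geq1$. It therefore suffices to give an interpretation that validates this bounded system under all valuations and respects its rules, but refutes some instance of AxStab.

Fix a point $o$ of the frame $T$, and let $O_v=\{x:o\approx_{1v1}x\}$ for each word $v$. Call $v$ *short* if it has no $m+1$ consecutive letters all different from 1. Call a set *open* if it is a union of sets $O_v$ with $v$ short. Then $T$ is open, and open sets are unions of 1-classes. Interpret $Kh_j$ as $K_j$ for $j\neq1$. Let $\neg Kh_1\varphi$ hold exactly on the largest open set throughout which $\neg K_1\varphi$ holds.

The rules and axioms are then immediate, except for AxStab with $i=1$ and $\theta=K_wKh_1\varphi$. Let $\bar w$ be the reverse of $w$. If $\neg Kh_1\varphi$ defines a union of sets $O_v$, then $\neg K_1\theta$ defines the union of the corresponding sets $O_{v1\bar w}$. For $|w|\le m$, this union is open. So $Kh_1\theta$ is equivalent to $K_1\theta$, and AxStab holds.

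Now let $p$ be false exactly on $[o]_1$. Let $w=2323\cdots$ have length $m+1$, and put $\theta=K_wKh_1p$. Then $\neg K_1\theta$ defines $O_{\bar w}$. Choose $x$ with $w(o,x)=\bar w$, so that $\theta$ is false at $x$.

Suppose $x\in O_v$ with $v$ short. Then $\bar w$ is a subword of $v$. By shortness, $v$ also has a subword $v'$ obtained by inserting 1 between two letters of $\bar w$. A point $x'$ with $w(o,x')=v'$ lies in $O_v\setminus O_{\bar w}$. Hence no open subset of $O_{\bar w}$ contains $x$, and $Kh_1\theta$ is true at $x$. ∎

## 5 Complexity

### 5.1 Upper bounds under no learning

Condition (Q1) involves only two know-how formulas at a time. A similar feature puts some non-normal epistemic logics in NP [Vardi, 1989]. Here we must also record the word connecting the two formulas.

Keep $\varphi_0$, $d$ and $\Sigma$ as in Section 4.3. A *trigger* is either a formula $Kh_i\varphi\in\Sigma$, or a formula
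$$Kh_i\varphi\wedge\hat K_w\neg Kh_i\chi,$$
where $Kh_i\varphi,Kh_i\chi\in\Sigma$, the word $w$ is reduced, and $d(Kh_i\varphi)+d(Kh_i\chi)+|w|\le2d$. For a trigger $\tau$, let $\tau^*$ be the result of replacing its first $Kh_i$ by $K_i$. For a set $D$ of triggers, put
$$\alpha_D=\bigwedge_{\text{triggers }\tau\notin D}\neg\tau\ \wedge\bigwedge_{Kh_i\chi\in\Sigma}(K_i\chi\to Kh_i\chi).$$
A formula is *flatly satisfiable* if it is satisfiable in $n$-agent S5 when the formulas $Kh_i\psi$ are treated as letters.

**Proposition 5.1.** *The formula $\varphi_0$ is satisfiable at level 1 iff there is a set $D$ of triggers such that $\gamma\wedge K_{(12\cdots n)^{2d}}\,\alpha_D$ is flatly satisfiable for $\gamma=\varphi_0$ and for every $\gamma=\tau^*$ with $\tau\in D$.*

*Proof.* **Left to right.** Let $D$ be the set of triggers satisfiable at level 1. Then $\alpha_D$ is valid at level 1. For $\tau\in D$, the formula $\tau^*$ is satisfiable by (∗) and Theorem 4.5. Satisfiability implies flat satisfiability.

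**Right to left.** For $\varphi_0$ and for each $\tau\in D$, take a flat model of the corresponding formula. Pulling its valuation back along a rich map preserves flat truth. So we may assume that its frame is a separate copy of $T$, and that the formula holds at a point $x$.

If the copy belongs to a trigger $Kh_i\varphi\wedge\hat K_w\neg Kh_i\chi$, choose a point $y$ satisfying $\neg Kh_i\chi$ with $x\approx_wy$. Put $d_1=d(K_i\varphi)$ and $d_2=d(Kh_i\chi)$. In every other copy, put $y=x$ and $d_1=d_2=d(\gamma)$. In all cases, $d_1,d_2\le d$ and $d_1+d_2+\mathrm{dist}(x,y)\le2d$. Define
$$b(z)=\max\{d_1-\mathrm{dist}(x,z),\ d_2-\mathrm{dist}(y,z)\}.$$
The triangle inequality gives, for $z,z'$ in the same copy,
$$b(z)+b(z')+\mathrm{dist}(z,z')\le2d.\tag{1}$$
If $b(z)\ge0$, then $\mathrm{dist}(x,z)\le2d$, so $\alpha_D$ holds at $z$.

Let $\lambda(z)$ consist of the members of $\Sigma_{b(z)}$ that are flatly true at $z$. We claim that the disjoint union of the copies is a 1-quasi-model. Condition (H1) is clear. Condition (H2) holds because $b$ varies by at most one within a class. Condition (H3) follows from $\alpha_D$.

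For (Q1), let $Kh_i\varphi\in\lambda(z)$. Since $\alpha_D$ holds at $z$, this trigger is in $D$, so $K_i\varphi$ labels a point of its copy. Suppose also that $z\approx_wz'$ and $\neg Kh_i\chi\in\lambda(z')$. By (1),
$$\tau=Kh_i\varphi\wedge\hat K_{w(z,z')}\neg Kh_i\chi$$
is a trigger. It is flatly true at $z$, so $\tau\in D$. The points $x,y$ of the copy for $\tau$ are labelled $K_i\varphi$ and $\neg Kh_i\chi$, respectively. They satisfy $x\approx_wy$, since $w(z,z')$ is a subword of $w$.

Finally, $\varphi_0$ occurs in a label, so Lemma 4.3 applies. ∎

### 5.2 The lower bound for three agents

An instance of DQBF consists of a Boolean formula $\psi(x_1,\dots,x_m,y_1,\dots,y_l)$ and sets $J_1,\dots,J_l\subseteq\{1,\dots,m\}$. It is *true* if there are functions $f_r:\{0,1\}^m\to\{0,1\}$, each depending only on the coordinates in $J_r$, such that $\psi(u,f_1(u),\dots,f_l(u))$ holds for all $u$. Deciding truth is NEXPTIME-complete [Peterson et al., 2001]. By adding a dummy coordinate, we may assume that every $J_r$ is nonempty.

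**Proposition 5.2.** *For $n\ge3$, satisfiability at each of the levels 1, 2 and 3 is NEXPTIME-hard.*

*Proof.* We encode bits by agents, putting $\beta(0)=2$ and $\beta(1)=3$. For $u,v\in\{0,1\}^m$, let
$$\omega(u,v)=1\,\beta(u_m)\,1\cdots1\,\beta(u_1)\,1\,\beta(v_1)\,1\cdots1\,\beta(v_m)\,1 .$$
Let $\omega_{h,b}$ be the word of the same form with $\beta(b)$ in the two slots for $u_h$ and $v_h$, and with the word $23$ in every other slot. Both words contain exactly $2m+1$ occurrences of 1, so a subword embedding must match their slots. Hence
$$\omega(u,v)\text{ is a subword of }\omega_{h,b}\iff u_h=v_h=b.\tag{2}$$

Using fresh letters $q_{r,c,h}$, define for $1\le r\le l$ and $c\in\{0,1\}$:
$$\varphi_{r,c}=\bigwedge_{h\in J_r}\ \bigwedge_{b\in\{0,1\}}K_{\omega_{h,b}}\,q_{r,c,h},\qquad\chi_{r,c}=\bigwedge_{h\in J_r}q_{r,c,h}.$$

Write $p^1$ for $p$ and $p^0$ for $\neg p$, and take fresh letters $x_0,e_0,\dots,e_m$. The next formula generates binary trees in the manner of [Ladner, 1977]. Let $G$ be the conjunction, over $0\le g\le h<m$ and $b,c\in\{0,1\}$, of
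$$e_h\to\hat K_{\beta(b)}\hat K_1(e_{h+1}\wedge x_{h+1}^b)\qquad\text{and}\qquad e_h\wedge x_g^c\to K_{\beta(b)}K_1(e_{h+1}\to x_g^c).$$
Let $H$ be the formula
$$e_m\to\Bigl(\psi\wedge\bigwedge_{r,c}\bigl((x_0\wedge y_r^c\to Kh_1\varphi_{r,c})\wedge(\neg x_0\wedge Kh_1\chi_{r,c}\to y_r^c)\bigr)\Bigr).$$
Finally, let
$$\Phi=\hat K_1(e_0\wedge x_0)\wedge\hat K_1(e_0\wedge\neg x_0)\wedge K_{(123)^{2m+1}}(G\wedge H).$$
This formula is computable in polynomial time. The following two claims complete the reduction.

**Claim 1.** *If $\Phi$ holds in a model with NL, then the instance is true.*

Apply $G$ repeatedly, starting from the two $e_0$-states. For each $u\in\{0,1\}^m$, we obtain $e_m$-states $s_u\vDash x_0$ and $t_u\vDash\neg x_0$ at which $x_1,\dots,x_m$ have the values $u$. All states used are within $2m+1$ steps of the initial state, so they satisfy $G\wedge H$. By construction, $s_u\sim_{\omega(u,v)}t_v$ for all $u,v$.

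Let $f_r(u)$ be the value of $y_r$ at $s_u$. By $H$, these functions satisfy $\psi$. Suppose $u$ and $v$ agree on $J_r$, and put $c=f_r(u)$ and $\omega=\omega(u,v)$. By (2), $\varphi_{r,c}$ implies $K_\omega\chi_{r,c}$. Since $\omega$ ends in 1, it also implies $K_\omega Kh_1\chi_{r,c}$. By MONOKh and AxStab,
$$Kh_1\varphi_{r,c}\to K_\omega Kh_1\chi_{r,c}$$
is valid under NL. The antecedent holds at $s_u$, so $t_v\vDash Kh_1\chi_{r,c}$, and $H$ gives $t_v\vDash y_r^c$.

Thus $f_r(u)$ is the value of $y_r$ at $t_v$. The same argument for the pair $(v,v)$ shows that this value is $f_r(v)$. So $f_r$ depends only on $J_r$.

**Claim 2.** *If the instance is true, then $\Phi$ holds in a model with PR, NL and DET.*

Let $F$ have points $L_u,R_u$ for all bit strings $u$ of length at most $m$, and further points $L'_u,R'_u$ for nonempty $u$. For $S\in\{L,R\}$, its non-singleton classes are:

- $\{L_\varepsilon,R_\varepsilon\}$ and the sets $\{S'_u,S_u\}$, for agent 1;
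- the sets $\{S_u,S'_{ub}\}$, for agent $\beta(b)$.

These pairs are the edges of a tree. So, for $u,v$ of length $m$, we have $L_u\approx_wR_v$ iff $\omega(u,v)$ is a subword of $w$.

Let $f_1,\dots,f_l$ witness the instance. Agent 1 has the actions $(u,r)\in\{0,1\}^m\times\{1,\dots,l\}$, and the other agents have none. The model consists of an initial copy of $F$ and one further copy for each action. An action sends each point of the initial copy to the same point of its own copy. There are no other transitions, so PR, NL and DET hold.

In the initial copy, make $e_{|u|}$ true at $S_u$. At this point, give $x_1,\dots,x_{|u|}$ the values $u$, and make $x_0$ true iff $S=L$. If $|u|=m$, also give $y_r$ the value $f_r(u)$. In the copy for $(u,r)$, put $c=f_r(u)$, and for $h\in J_r$ make $q_{r,c,h}$ true at the points reachable from $L_u$ along $\omega_{h,0}$ or $\omega_{h,1}$. All remaining values are false.

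The formula $G$ holds throughout the initial copy, and $\psi$ holds at its $e_m$-points. Let $|u|=m$ and $f_r(u)=c$. Since every $\omega_{h,b}$ starts with 1, the formula $K_1\varphi_{r,c}$ holds at $L_u$ in the copy for $(u,r)$. So $Kh_1\varphi_{r,c}$ holds at $L_u$ in the initial copy.

Now let $|v|=m$, and suppose $Kh_1\chi_{r,c}$ holds at $R_v$ in the initial copy. As $J_r$ is nonempty, $\chi_{r,c}$ must hold at $R_v$ in the copy for some action $(u,r)$ with $f_r(u)=c$. By (2), $u$ and $v$ agree on $J_r$. Hence $f_r(v)=c$, and $y_r^c$ holds at $R_v$ in the initial copy.

So $H$ holds throughout the initial copy, and $\Phi$ holds at $L_\varepsilon$. ∎

**Theorem 5.3.** *Over models with NL, and over models with PR and NL, satisfiability is NP-complete for $n=1$, PSPACE-complete for $n=2$, and NEXPTIME-complete for every $n\ge3$. For $n=1$, it is also NP-complete over all models.*

*Proof.* Satisfiability in S5 is NP-complete for one agent [Ladner, 1977] and PSPACE-complete for two [Halpern and Moses, 1992]. Models without actions have all three properties, so these results and Proposition 5.2 give the lower bounds.

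For $n\le2$, there are at most two reduced words of each length, and hence polynomially many triggers. We guess $D$ and perform the polynomially many S5 tests of Proposition 5.1. This gives NP for $n=1$ and PSPACE for $n=2$.

For $n\ge3$, there are exponentially many tests, each on a formula of exponential size and polynomial depth. A satisfiable S5 formula of size $N$ and depth $m$ has a model with at most $(N+1)^m$ points. Indeed, unravel a model to depth $m$ as in Lemma 4.6, and keep in each $j$-class only its top and one witness for each false subformula $K_j\psi$. So we can guess $D$ and all the required flat models, and verify them, in exponential time.

The last statement follows from $L^0_1=L^1_1$. ∎

### 5.3 Deterministic actions

The product logic $\mathbf K\times\mathbf K$ has two modalities, $\Diamond$ and $\blacklozenge$. Its models are products $X\times Y$ of two Kripke frames, with an arbitrary valuation. The modality $\Diamond$ moves along the first coordinate, and $\blacklozenge$ along the second. Its satisfiability problem is not decidable in elementary time [Göller et al., 2015].

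**Theorem 5.4.** *For $n\ge2$, satisfiability over models with PR, NL and DET is not decidable in elementary time.*

*Proof.* Let $\alpha$ be a product formula of depth $d$. Take fresh letters $g_r,h_l$ for $0\le r,l\le d$. For $r+l+d(\psi)\le d$, define a translation $\psi^{r,l}$ that commutes with the Boolean connectives and satisfies
$$p^{r,l}=K_1p,\qquad(\Diamond\psi)^{r,l}=\hat K_1\hat K_2(K_1g_{r+1}\wedge\psi^{r+1,l}),\qquad(\blacklozenge\psi)^{r,l}=Kh_1(K_1h_{l+1}\wedge\psi^{r,l+1}).$$
All translated formulas are constant on 1-classes. Write $E$ for $K_{(12)^d1}$ and $B$ for $\neg Kh_1\neg$. Let $\rho$ be the conjunction of the formulas

- $E(\gamma\to B\gamma)$, for all $\gamma$ of the form $K_1g_r$ or $\neg K_1g_r$;
- $B(\eta\to E\eta)$, for all $\eta$ of the form $K_1h_l$ or $\neg K_1h_l$.

We show that $\alpha$ is satisfiable iff $\alpha^{0,0}\wedge\rho$ is satisfiable at level 3. This is a polynomial reduction.

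**Left to right.** By unravelling both factors, assume that $\alpha$ holds at the pair of roots of trees $X,Y$ of height at most $d$. Form an epistemic frame $F$ from $X$ by adding a twin $x'$ for each non-root node $x$. The 1-class of $x$ consists of $x$ and its twin, if it has one. The 2-class of $x$ consists of $x$ and the twins of its children. Other agents have singleton classes.

Take a copy of $F$ for each $y\in Y$. For each edge of $Y$, give agent 1 an action that maps the source copy identically onto the target copy. Then PR, NL and DET hold. In the copy for $y$, let $x$ and $x'$ satisfy the letters of $\alpha$ true at $(x,y)$, together with $g_r$ and $h_l$, where $r$ and $l$ are the depths of $x$ and $y$. All other letters are false there.

Then $\rho$ holds everywhere, and the markers $g_{r+1}$ and $h_{l+1}$ select exactly the children in the two coordinates. By induction, $\psi^{r,l}$ holds at $x$ in the copy for $y$ iff $\psi$ holds at $(x,y)$.

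**Right to left.** Let $s\vDash\alpha^{0,0}\wedge\rho$, and let $\Pi$ be the set of sequences of actions of agent 1 that are executable from $s$. By NL and DET, each $\pi\in\Pi$ defines a map $t\mapsto t\pi$ on all states epistemically connected to $s$. By NL and PR, it maps each $j$-class onto a $j$-class.

For 1-classes, write $cRc'$ if some 2-class meets both. For $c$ connected to $s$, we obtain two facts, the second by Proposition 2.6.

- The $R$-successors of $c\pi$ are exactly the classes $c'\pi$ with $cRc'$.
- If $\psi$ is constant on 1-classes, then $Kh_1\psi$ holds on $c\pi$ iff $\psi$ holds on $c\pi'$ for some $\pi'\in\Pi$ having $\pi$ as a prefix.

Let $c$ be within $d$ steps of $[s]_1$ under $R$. By $\rho$, the formula $K_1g_r$ holds on $c\pi$ iff it holds on $c$. Likewise, $K_1h_l$ holds on $c\pi$ iff it holds at $s\pi$.

Let $X$ consist of the pairs $(c,r)$ with $r\le d$ and $c$ within $r$ steps of $[s]_1$. It has an edge from $(c,r)$ to $(c',r+1)$ iff $cRc'$ and $K_1g_{r+1}$ holds on $c'$. Let $Y=\Pi\times\{0,\dots,d\}$. It has an edge from $(\pi,l)$ to $(\pi',l+1)$ iff $\pi$ is a prefix of $\pi'$ and $s\pi'\vDash K_1h_{l+1}$. Make $p$ true at $((c,r),(\pi,l))$ iff $K_1p$ holds on $c\pi$.

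The facts above show by induction that $\psi$ holds at $((c,r),(\pi,l))$ iff $\psi^{r,l}$ holds on $c\pi$, whenever the translation is defined. So $\alpha$ holds at $(([s]_1,0),(\varepsilon,0))$. ∎

## 6 Conclusion

We have axiomatized strategically knowing how over every class of models defined by perfect recall, no learning and determinism, and shown that all the resulting logics are decidable. For one agent, perfect recall and no learning leave $\mathbb{SKH}$ unchanged as long as actions may be nondeterministic. For several agents, no learning changes the logic, and from three agents on it makes satisfiability NEXPTIME-complete. Perfect recall matters only when there are several agents and both other properties are assumed.

Some questions remain. We have not determined the exact complexity at levels 2 and 3. In particular, we do not know whether level 2 is elementary for several agents. The models built in Lemma 4.3 are infinite even when the quasi-model is finite, so our proofs do not establish the finite model property for the new logics. Finally, common knowledge together with no learning leads to undecidability in temporal epistemic logic [Halpern and Vardi, 1989], and it is natural to ask whether the same happens for knowing how.
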